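\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corol}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\rp}{\rho_{\rm Prod}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\title{Sharp Chernoff--Hoeffding bounds for few-body observables\\ in product states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study observables $A=\sum_X a_X$ of $N$ spins in which each term acts on at most $k$ spins and the norms of the terms at each spin add up to at most $g$. No geometry or commutativity is assumed.
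First, for arbitrary states and $|\tau|\le 1/(4gk)$, we show that $\log\tr(\rho e^{\tau A})$ is convex on this class up to an error $O(g^3kN|\tau|^3)$, however many operators are averaged. This removes a logarithm from a bound of Kuwahara, and the new error has the optimal order for large $N$.
Second, for product states we prove Bennett's inequality with variance parameter $g\sum_X\|a_X\|$ and jump size $2gk$. For sums of $k$-spin terms, this variance parameter is smaller by a factor of order $k$ than in earlier bounds.
Finally, we determine the worst-case exponent for a deviation $\delta gN$ in product states, up to a factor $1+o(1)$ as $k\to\infty$, uniformly for $0<\delta\le\delta_0<2$. It agrees with Hoeffding's exponent up to $\delta=(\log k)/(2k)$ and grows almost linearly afterwards.
\end{abstract}

\section{Introduction}

In a product state $\rp=\rho_1\otimes\cdots\otimes\rho_N$, measurements on different spins are independent. A sum $A=\sum_i a_i$ of single-spin observables with $\|a_i\|\le g$ therefore obeys the Chernoff--Hoeffding inequality \cite{Chernoff,Hoeffding}
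\begin{equation}\label{hoeffding}
\tr\bigl(\rp\Pi^A_{\ge\av A+x}\bigr)\le e^{-x^2/(2g^2N)},
\end{equation}
where $\Pi^A_{\ge y}$ is the spectral projector of $A$ onto $[y,\infty)$. Many observables of interest, such as an interaction energy or a magnetization measured after a shallow circuit, have instead the form $A=\sum_{|X|\le k}a_X$ with $\sum_{X\ni i}\|a_X\|\le g$ for each spin $i$. Their terms overlap and need not commute. We ask how much of \eqref{hoeffding} survives for them.

The classical case gives a benchmark. Put $\bar A=\sum_X\|a_X\|\le gN$. If all terms are diagonal in one product basis, Finner's inequality \cite{Finner} gives the tail bound $e^{-x^2/(2g\bar A)}$; see also \cite{GLSS}. The locality $k$ does not appear in it.

We next recall what is known in the quantum case. Kuwahara \cite[Theorem 7 and Corollary 8]{Kuwahara} proved a tail of the form $\exp[-cx^2/(N\log(x/\sqrt N))]$, with constants depending on $k$ and $g$. His tool was a bound on the moment generating function of an average of $\bar n$ operators. Its error is proportional to $\log\bar n$, and he left open whether this is necessary. Anshu \cite{Anshu} obtained Gaussian tails when each term overlaps a bounded number of others. Without that restriction, exponents of order $x^2/(gk\bar A)$ were proved by Kuwahara and Saito \cite{KS} for high-temperature Gibbs states, and by Abrahamsen \cite{Abrahamsen} for the maximally mixed state and terms of equal strength. Other approaches use optimal transport \cite{DR} and polynomial approximation \cite{AM}.

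The strongest result that we know for general product states is due to De Palma and Pastorello \cite[Theorem 3.1]{DP}. In our notation it gives, for $\tau\ge0$,
\begin{equation}\label{DP}
\log\av{e^{\tau(A-\av A)}}\le\tau\sum_X\bigl(e^{2g|X|\tau}-1-g|X|\tau\bigr)\|a_X-\av{a_X}\|.
\end{equation}
This already removes the logarithm from the tail bound of \cite{Kuwahara}. However, its quadratic term weights each $a_X$ by $|X|$, a factor that is absent classically.

We prove the following results.
\begin{enumerate}
\item The factor $\log\bar n$ is unnecessary. For all states and $|\tau|\le1/(4gk)$ the error is independent of $\bar n$ and cubic in $\tau$ (Theorem~\ref{thm:convex}).
\item For all product states and all $x\ge0$ (Theorem~\ref{thm:bennett}),
\[
\tr\bigl(\rp\Pi^A_{\ge\av A+x}\bigr)\le\exp\Bigl(-\frac{x^2}{2g\bar A+\frac43gkx}\Bigr).
\]
For $x\ll\bar A/k$ this is the classical exponent, including its constant. If all terms act on $k$ spins, it exceeds the exponent given by \eqref{DP} by a factor of order $k$ in that range.
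\item For large $k$ we find the best possible replacement for \eqref{hoeffding}, up to a factor $1+o(1)$ in the exponent, for $x\le\delta_0gN$ with any fixed $\delta_0<2$ (Theorem~\ref{thm:optimal}).
\end{enumerate}

The difficulty in the last two results is that the triangle inequality, applied to an expansion in products of the $a_X$, pays for every spin at which two terms can meet. We avoid such expansions. We purify the state and bound its imaginary-time evolution by an average of projectors, each of which confines the excitations to a random union of supports. The method is related to the exponentially weighted estimates of \cite{AKL}. Our weight, however, measures how many terms are needed to cover the excited spins.

Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:mgf} treats averages of operators in arbitrary states, and Section~\ref{sec:chernoff} states the concentration bounds and their optimality. The proofs are collected in Section~\ref{sec:proofs}, and Section~\ref{sec:summary} lists remaining questions.

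\section{Notation and general setup}\label{sec:setup}

The spins are labelled by $\Lambda=\{1,\dots,N\}$ and have arbitrary finite dimensions. Logarithms are natural, and $\av A$ is the expectation in the state under discussion.

\begin{definition}
Let $A=\sum_{\emptyset\ne X\subseteq\Lambda}a_X$, where $a_X$ is Hermitian and supported on $X$. As in \cite{Kuwahara}, we call $A$ \emph{$k$-local} if $a_X=0$ for $|X|>k$, and \emph{$g$-extensive} if $\sum_{X\ni i}\|a_X\|\le g$ for every $i\in\Lambda$.
\end{definition}

Both conditions refer to one fixed decomposition. We write
\[
\lambda=2gk,\qquad \bar A=\sum_X\|a_X\|,\qquad M(A,\rho,\tau)=\log\tr(\rho e^{\tau A}).
\]
Summing the extensiveness condition over the spins gives
\begin{equation}\label{size}
\bar A\le\sum_X|X|\,\|a_X\|\le gN.
\end{equation}
We pass to tails by Markov's inequality,
\begin{equation}\label{markov}
\tr\bigl(\rho\Pi^A_{\ge\av A+x}\bigr)\le\exp\bigl[-\tau x+M(A,\rho,\tau)-\tau\av A\bigr]\qquad(\tau\ge0).
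\end{equation}
Replacing $A$ by $-A$ handles lower tails and negative $\tau$, so we take $\tau>0$ in all proofs.

\subsection{Preliminaries}

We use the following commutator estimate; see \cite[Lemma 3]{KMS} and \cite[Lemma 1]{Kuwahara}.

\begin{lemma}\label{lem:comm}
If $A_l$ is $k$-local and $g_l$-extensive for $l=1,\dots,r$, and $O_X$ is supported on $X$, then
\[
\bigl\|[A_r,[\cdots,[A_1,O_X]\cdots]]\bigr\|\le\|O_X\|\prod_{l=1}^r2g_l\bigl(|X|+(l-1)k\bigr).
\]
\end{lemma}

For the examples we need the standard binomial asymptotics. For $0<p\le f<1$,
\begin{equation}\label{binomial}
\lim_{m\to\infty}-\frac1m\log\PP\bigl({\rm Bin}(m,p)\ge fm\bigr)=f\log\frac fp+(1-f)\log\frac{1-f}{1-p}\le f\log\frac fp.
\end{equation}

\section{Upper bound on the moment generating function}\label{sec:mgf}

In this section the state is arbitrary. On commuting observables, $M$ is convex in $A$ by H\"older's inequality. Our first result bounds the failure of convexity on few-body observables.

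\begin{theorem}\label{thm:convex}
Let $A_1,\dots,A_{\bar n}$ be $k$-local and $g$-extensive, and let $A=\sum_jw_jA_j$ with $w_j\ge0$ and $\sum_jw_j=1$. For every state $\rho$ and $|\tau|\le1/(2\lambda)$,
\[
M(A,\rho,\tau)\le\sum_{j=1}^{\bar n}w_jM(A_j,\rho,\tau)+3g^2\lambda N|\tau|^3.
\]
\end{theorem}

The corresponding error in \cite[Corollary 4]{Kuwahara} is $\frac38g\lambda N\tau^2\lceil\log_2\bar n\rceil$, for $|\tau|<1/(4\lambda)$. In that range ours is smaller by a factor of at least $k\lceil\log_2\bar n\rceil$. For large $N$ the new error is optimal up to a universal constant, already for two operators.

\begin{proposition}\label{prop:cubic}
Let $N$ be a multiple of $2k$ and $0<\tau\le1/(2\lambda)$. There are $k$-local $g$-extensive observables $A_\pm$ on $N$ qubits and a state $\rho$ such that
\[
M\Bigl(\frac{A_++A_-}2,\rho,\tau\Bigr)\ge\frac{M(A_+,\rho,\tau)+M(A_-,\rho,\tau)}2+\frac{g^2\lambda N\tau^3}{64}-\frac12\log\frac{2N}k.
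\]
\end{proposition}

\section{The Chernoff inequality}\label{sec:chernoff}

We now turn to product states. One could write $A$ as an average of sums of non-overlapping terms, as in \cite{Kuwahara}, and apply Theorem~\ref{thm:convex}. That decomposition itself loses a factor $k$, so the results below are proved directly.

\subsection{Generic few-body operators}

Our main inequality has the form of Bennett's inequality \cite{Bennett}. Let $h(u)=(1+u)\log(1+u)-u$.

\begin{theorem}\label{thm:bennett}
Let $A\ne0$ be $k$-local and $g$-extensive. For every product state and every real $\tau$,
\begin{equation}\label{bennett-mgf}
M(A,\rp,\tau)\le\tau\av A+\frac{g\bar A}{\lambda^2}\bigl(e^{\lambda|\tau|}-1-\lambda|\tau|\bigr).
\end{equation}
Consequently, for all $x\ge0$,
\begin{equation}\label{bennett-tail}
\tr\bigl(\rp\Pi^A_{\ge\av A+x}\bigr)\le\exp\Bigl[-\frac{g\bar A}{\lambda^2}\,h\Bigl(\frac{\lambda x}{g\bar A}\Bigr)\Bigr]\le\exp\Bigl(-\frac{x^2}{2g\bar A+\frac23\lambda x}\Bigr).
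\end{equation}
\end{theorem}

The theorem extends to short-range entangled states. Conjugation by $D$ layers of non-overlapping two-spin gates preserves the norm of each term, and the forward and backward light cones of a spin contain at most $2^D$ spins each. The conjugated observable is therefore $2^Dk$-local and $2^Dg$-extensive, which gives the following.

\begin{corol}\label{cor:circuit}
Let $\rho$ be obtained from a product state by a depth-$D$ circuit of two-spin gates, and let $A\ne0$ be $k$-local and $g$-extensive. Then for $x\ge0$,
\[
\tr\bigl(\rho\Pi^A_{\ge\av A+x}\bigr)\le\exp\Bigl(-\frac{x^2}{2^{D+1}g\bar A+\frac23\,4^D\lambda x}\Bigr).
\]
\end{corol}

For the magnetization of $N$ qubits the exponent has order $\min\{x^2/(2^DN),\,x/4^D\}$, compared with $x^2/(4^DN)$ in \cite{AM}. The variance $2^DN$ is attained by a product of GHZ states of $2^D$ qubits each.

\subsection{The optimal exponent}

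When only $k$, $g$ and $N$ are given, we can do better than inserting $\bar A\le gN$ in Theorem~\ref{thm:bennett}. By \eqref{size}, terms on more than $\ell$ spins have total norm at most $gN/\ell$, so large jumps are rare.

\begin{theorem}\label{thm:twoscale}
Let $A$ be $k$-local and $g$-extensive. For every product state, every real $\tau$, and all $\ell>0$ and $0<\epsilon<1$,
\[
M(A,\rp,\tau)\le\tau\av A+\frac{g^2N\tau^2}2\cdot\frac{\epsilon^{-\epsilon}e^{2g\ell|\tau|}}{1-\epsilon}\,\max\Bigl\{1,\frac{e^{\lambda|\tau|}}{\epsilon\ell}\Bigr\}.
\]
\end{theorem}

To state optimality, define the worst-case exponents
\begin{align*}
\bar I_k(\delta)&=\inf\Bigl[-\frac g{\bar A}\log\tr\bigl(\rp\Pi^A_{\ge\av A+\delta\bar A}\bigr)\Bigr],\\
I_k(\delta)&=\inf\Bigl[-\frac1N\log\tr\bigl(\rp\Pi^A_{\ge\av A+\delta gN}\bigr)\Bigr].
\end{align*}
The infima run over all finite spin systems, all product states, and all nonzero $k$-local $g$-extensive observables. By scaling, they do not depend on $g$.

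\begin{theorem}\label{thm:optimal}
Fix $0<\delta_0<2$ and let $0<\delta\le\delta_0$.

{\rm(a)} We have $\bar I_k(\delta)\ge h(2k\delta)/(4k^2)$. The ratio of the two sides tends to $1$ both as $k\delta\to0$ and as $k\delta\to\infty$.

{\rm(b)} Put $\delta_k=(\log k)/(2k)$ and
\[
J_k(\delta)=\begin{cases}\dfrac{\delta^2}2,&\delta\le\delta_k,\\[2mm]
\dfrac\delta{2k}\log\dfrac{k\delta}{\delta_k}-\dfrac{\delta_k^2}2,&\delta>\delta_k.\end{cases}
\]
Then $I_k(\delta)=(1+o(1))J_k(\delta)$ as $k\to\infty$, uniformly in $\delta$.
\end{theorem}

Thus, for large $k$, the exponent in \eqref{hoeffding} remains correct up to $x=\delta_kgN$. It fails at $x=c\,\delta_kgN$ for every fixed $c>1$, which cannot happen for classical observables. For comparison, \cite[Theorem 3.2]{DP} gives a lower bound on $I_k(\delta)$ of order $(\delta/k)\log(1+k\delta)$. This has the right order for $\delta\le1/k$ and for constant $\delta$. At $\delta=\delta_k$ it is too small by a factor of order $\log k/\log\log k$.

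\section{Proof of results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:convex}}

Fix $j$, and put $B=A_j$ and $\Delta=B-A$. Then $A$ is $g$-extensive and $\Delta$ is $2g$-extensive. As in the proof of \cite[Theorem 3]{Kuwahara}, we differentiate a product of three exponentials. Here we compare each summand directly with the average, and only the Hermitian part of the generator needs to be bounded.

Let $V(s)=e^{s\Delta}e^{sA}e^{-sB}$. Then $V'=KV$, where
\[
K(s)=e^{s\Delta}\bigl(\Delta-e^{sA}\Delta e^{-sA}\bigr)e^{-s\Delta}=-\sum_{n\ge0}\sum_{m\ge1}\frac{s^{n+m}}{n!\,m!}\ad_\Delta^n\ad_A^m(B).
\]
With $r=n+m$, Lemma~\ref{lem:comm} and \eqref{size} give
\[
\|\ad_\Delta^n\ad_A^m(B)\|\le2^n(2g)^rk^{r-1}r!\sum_X|X|\,\|b_X\|\le2^n\lambda^rr!\,\frac{gN}k.
\]
The terms with odd $r$ are anti-Hermitian. For $y=\lambda s\le1/4$ we therefore have
\[
\Bigl\|\frac{K+K^\dagger}2\Bigr\|\le\frac{gN}k\sum_{r\ {\rm even}}(3^r-2^r)y^r=\frac{gN}k\,\frac{5y^2}{(1-9y^2)(1-4y^2)}\le\frac{16gN}ky^2.
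\]
For any vector $\psi$, the derivative of $\|V\psi\|^2$ is $\av{V\psi,(K+K^\dagger)V\psi}$. Integrating up to $s=\tau/2$ yields $\|V(\tau/2)\|^2\le e^\eta$ with $\eta=\frac83g^2\lambda N\tau^3$. Equivalently,
\[
e^{\tau A/2}e^{\tau(A_j-A)}e^{\tau A/2}\le e^\eta e^{\tau A_j}.
\]
Let $\tilde\rho=e^{\tau A/2}\rho e^{\tau A/2}/\tr(\rho e^{\tau A})$. Taking the expectation in $\rho$ and using Jensen's inequality, we get
\[
M(A_j,\rho,\tau)+\eta\ge M(A,\rho,\tau)+\log\tr\bigl(\tilde\rho e^{\tau(A_j-A)}\bigr)\ge M(A,\rho,\tau)+\tau\tr[\tilde\rho(A_j-A)].
\]
The state $\tilde\rho$ does not depend on $j$, so the last term vanishes after averaging with the weights $w_j$. \qed

\subsection{Proof of Proposition~\ref{prop:cubic}}

The example compares tensor powers of two matrices with the tensor power of their geometric mean. This device is familiar from composite hypothesis testing \cite{MSW,FMVW}.

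Split the qubits into $n=N/k$ blocks of size $k$ and set
\[
A_\pm=\frac g2\sum_{\text{blocks }X}\ \prod_{i\in X}\sigma_i^x\ \pm\ \frac g2\sum_i\sigma_i^z.
\]
In each block, the span of $\ket{0\cdots0}$ and $\ket{1\cdots1}$ is invariant, and we regard it as one qubit. On it, $\tau A_\pm$ acts as $b\sigma^x\pm d\sigma^z$ with $b=g\tau/2$ and $d=gk\tau/2\le1/8$. Put $r=\sqrt{b^2+d^2}$, and define $\beta$ and $\gamma$ by $\tanh\beta=(b/r)\tanh r$ and $\sinh\gamma=(d/r)\sinh r$. Expansion in Pauli matrices shows that
\[
e^{b\sigma^x\pm d\sigma^z}=e^{\beta\sigma^x/2}e^{\pm\gamma\sigma^z}e^{\beta\sigma^x/2}.
\]
The function $f(u)=\tanh(\sqrt u)/\sqrt u=\sum_{l\ge0}2/[u+(l+\frac12)^2\pi^2]$ has $f'\le-1/4$ on $[0,1/32]$, as the term $l=0$ shows. Hence
\[
b-\beta\ge\tanh b-\tanh\beta=b\,[f(b^2)-f(r^2)]\ge bd^2/4.
\]

Let $\phi$ be the normalized uniform superposition of the $n$-bit strings with $n/2$ ones, and let $\psi=(e^{-\beta\sigma^x/2})^{\otimes n}\phi$. Then $\av{\psi,e^{\tau A_\pm}\psi}=1$. Keeping only the component of $\phi$ along $\ket+^{\otimes n}$ gives
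\[
\av{\psi,e^{\tau(A_++A_-)/2}\psi}=\av{\phi,(e^{(b-\beta)\sigma^x})^{\otimes n}\phi}\ge e^{nbd^2/4}\,2^{-n}\binom n{n/2}\ge\frac{e^{nbd^2/4}}{\sqrt{2n}}.
\]
Since $nbd^2/4=g^2\lambda N\tau^3/64$, the state proportional to $\ket\psi\bra\psi$ has the required property. \qed

\subsection{Random covers}\label{sec:cover}

We now prepare the proofs of Theorems~\ref{thm:bennett} and~\ref{thm:twoscale}. From here on, $X$ ranges over the sets with $a_X\ne0$, which we call supports. Spins lying in no support are discarded.

Fix $z\in(0,1)$, put $\theta=-\log(1-z)$, and choose rates $p_X>0$ such that
\begin{equation}\label{rates}
\sum_{X\ni i}p_X\le1\qquad\text{for all }i.
\end{equation}
Give each support an independent exponential clock $\xi_X$ of rate $p_X$. Define
\[
W=\bigcup_{X:\ \xi_X\le\theta}X,\qquad\omega(E)=\PP(E\subseteq W)\quad(E\subseteq\Lambda).
\]

The clocks also determine a greedy cover of each set $E$. As long as $E\setminus(Y_1\cup\dots\cup Y_{j-1})$ is nonempty, let $i_j$ be its smallest element, and let $Y_j$ be the support with the smallest clock among those containing $i_j$. If the procedure stops after $m$ steps, put
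\[
S(E)=\{i_1,\dots,i_m\},\qquad U(E)=Y_1\cup\dots\cup Y_m\supseteq E.
\]
Note that $E\subseteq W$ if and only if $\xi_{Y_j}\le\theta$ for all $j$. Writing $\EE[Z;\mathcal E]$ for $\EE[Z\mathbf 1_{\mathcal E}]$, we set
\[
u(E)=\EE\bigl[|U(E)|;\,E\subseteq W\bigr].
\]

\begin{lemma}\label{lem:cover}
The following statements hold.

{\rm(a)} $(1-z)\,\partial_z\omega(E)=\sum_Xp_X[\omega(E\setminus X)-\omega(E)]$.

{\rm(b)} $\EE[|S(E)|;\,E\subseteq W]\le z\,\partial_z\omega(E)$. In particular, $u\le kz\,\partial_z\omega$.

{\rm(c)} Let $F\cap X=\emptyset$ and $\emptyset\ne G\subseteq X$, and let $\mathcal E_0=\{F\subseteq W,\ U(F)\cap X=\emptyset\}$. Then $\PP(\mathcal E_0,\,G\subseteq W)\le z\,\PP(\mathcal E_0)$. Moreover, $S(F\cup G)\cap X\ne\emptyset$ on $\mathcal E_0$.

{\rm(d)} Suppose that $p_X=\|a_X\|/g$ for $|X|\le\ell$ and $p_X=q\|a_X\|/g$ for $|X|>\ell$, where $0<q<1$. Then $u\le(\ell+kq\theta)\,z\,\partial_z\omega+kq\,\partial_q\omega$.
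\end{lemma}

\begin{proof}
(a) This is the Margulis--Russo formula \cite{Russo}. The events $\{\xi_X\le\theta\}$ are independent and have probabilities $1-e^{-p_X\theta}$. Differentiation gives
\[
\partial_\theta\omega(E)=\sum_Xp_X\bigl[\PP(E\subseteq W\mid\xi_X\le\theta)-\omega(E)\bigr].
\]
The conditional probability equals $\omega(E\setminus X)$, and $\partial_\theta=(1-z)\partial_z$.

(b) Fix a possible greedy sequence $\mathbf Y=(Y_1,\dots,Y_m)$ for $E$. Its members are distinct and determine $i_1,\dots,i_m$. For $t=(t_1,\dots,t_m)$ put
\[
\mu_X(t)=\max\{t_j:\ i_j\in X\},\qquad\max\emptyset=0.
\]
Up to a null set, the procedure produces $\mathbf Y$ with clocks $\xi_{Y_j}=t_j$ exactly when
\begin{equation}\label{history}
t_j=\mu_{Y_j}(t)\ \text{ for all }j,\qquad\xi_X>\mu_X(t)\ \text{ for all }X\notin\mathbf Y.
\end{equation}
Let $\mathcal O$ be the set of $t$ satisfying the first condition. Membership in $\mathcal O$ depends only on the order of the coordinates. The probability that $\mathbf Y$ is produced and $E\subseteq W$ is
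\begin{equation}\label{density}
\omega_{\mathbf Y}=\Bigl(\prod_jp_{Y_j}\Bigr)\int_{\mathcal O\cap[0,\theta]^m}\exp\Bigl(-\sum_Xp_X\mu_X(t)\Bigr)dt.
\end{equation}
Substitute $t_j=-\log(1-zy_j)$, so that $dt_j=ze^{t_j}dy_j$. This preserves the order of the coordinates, and hence
\[
\omega_{\mathbf Y}=z^m\Bigl(\prod_jp_{Y_j}\Bigr)\int_{\mathcal O\cap[0,1]^m}\exp\Bigl(\sum_jt_j-\sum_Xp_X\mu_X(t)\Bigr)dy.
\]
Raising $t_j$ changes $\mu_X(t)$ only if $i_j\in X$, and then by at most the same amount. By \eqref{rates}, the exponent is thus nondecreasing in each $t_j$. Each $t_j$ is nondecreasing in $z$ at fixed $y$, so $z^{-m}\omega_{\mathbf Y}$ is nondecreasing in $z$. It is also smooth, because the exponent is linear in $t$ for each ordering of the coordinates. Therefore $z\,\partial_z\omega_{\mathbf Y}\ge m\,\omega_{\mathbf Y}$. Summing over $\mathbf Y$ proves the first claim. The second follows from $|U(E)|\le k|S(E)|$.

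(c) Condition on the greedy sequence $\mathbf Y$ of $F$ and on its clocks $t$. These data determine whether $\mathcal E_0$ holds. By \eqref{history}, the other clocks remain independent, and each is conditioned only to exceed a given number. Each such clock $\xi_{X'}$ therefore exceeds $\theta$ with probability at least $e^{-p_{X'}\theta}$. Pick $i\in G$. On $\mathcal E_0$ no member of $\mathbf Y$ contains $i$, so $i\notin W$ has conditional probability at least $e^{-\theta}=1-z$. This proves the first claim.

Suppose next that $S(F\cup G)$ misses $X$. Then every spin selected for $F\cup G$ lies in $F$, and by induction the procedures for $F$ and $F\cup G$ make the same choices. Hence $U(F)=U(F\cup G)\supseteq G$, which is impossible on $\mathcal E_0$.

(d) Let $m'$ be the number of $j$ with $|Y_j|>\ell$. On the domain of \eqref{density},
\[
\sum_{|X|>\ell}p_X\mu_X(t)\le\sum_jt_j\sum_{X\ni i_j,\ |X|>\ell}p_X\le q\theta m.
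\]
Differentiating \eqref{density} thus gives $q\,\partial_q\omega_{\mathbf Y}\ge(m'-q\theta m)\,\omega_{\mathbf Y}$. Now use $|U(E)|\le\ell m+km'$, sum over $\mathbf Y$, and apply (b).
\end{proof}

\subsection{An operator inequality}

Purifying each $\rho_i$ changes neither the distribution of $A$ nor the supports and norms of its terms. We may therefore assume that the state is $\ket{\mathbf 0}=\bigotimes_i\ket{0}_i$. The projectors
\[
P_E=\prod_{i\in E}\bigl(1-\ket0\bra0_i\bigr)\prod_{i\notin E}\ket0\bra0_i\qquad(E\subseteq\Lambda)
\]
are mutually orthogonal and sum to the identity. Put
\[
\tilde A=A-\av A,\qquad\Omega=\sum_E\omega(E)P_E,\qquad\mathcal U=\sum_Eu(E)P_E,\qquad v=\sum_X\frac{\|a_X\|^2}{p_X}.
\]

\begin{lemma}\label{lem:key}
For all rates satisfying \eqref{rates}, all $z\in(0,1)$ and all $\alpha>0$,
\[
\tilde A\Omega+\Omega\tilde A\le\frac{v(1+z)^2}\alpha\,\Omega+\alpha\,\partial_z\Omega+4g\,\mathcal U.
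\]
\end{lemma}

\begin{proof}
We have $\Omega=\EE P$, where $P=\sum_{E\subseteq W}P_E$ is a random projector. Fix a support $X$ and abbreviate
\[
a=a_X,\qquad\tilde a=a-\av a,\qquad b=\alpha p_X,\qquad c=(1+z)^2\|a\|^2/b.
\]
For $F\subseteq\Lambda\setminus X$, let $\mathcal H_F$ be the range of $\sum_{G\subseteq X}P_{F\cup G}$. These subspaces decompose the Hilbert space, and each is invariant under $a$ and all $P_E$. We work in one of them and take $\psi\in\mathcal H_F$. There, $P$ vanishes unless $F\subseteq W$. We split this event into
\[
\mathcal E_0=\{F\subseteq W,\ U(F)\cap X=\emptyset\},\qquad\mathcal E_1=\{F\subseteq W,\ U(F)\cap X\ne\emptyset\}.
\]

On $\mathcal E_1$ we use $\|\tilde a\|\le2\|a\|$ and $bc\ge\|a\|^2$ to get
\begin{align}
2\re\av{P\psi,\tilde a\psi}&=2\av{P\psi,\tilde aP\psi}+2\re\av{P\psi,a(1-P)\psi}\nonumber\\
&\le c\av{\psi,P\psi}+b\av{\psi,(1-P)\psi}+4\|a\|\av{\psi,P\psi}.\label{E1}
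\end{align}

On $\mathcal E_0$, if it has positive probability, we average first. By Lemma~\ref{lem:cover}(c), on $\mathcal H_F$ we have
\[
R:=\EE[P\mid\mathcal E_0]=P_F+Q,\qquad0\le Q\le z(1-P_F).
\]
Write $\psi_0=P_F\psi$ and $\chi=\psi-\psi_0$, so that $R\psi=\psi_0+Q\chi$. Since $P_F\tilde aP_F=0$ and $a$ is Hermitian,
\begin{align*}
\re\av{R\psi,\tilde a\psi}&=\re\av{\psi_0,a(1+Q)\chi}+\re\av{Q\chi,a\chi}-\av a\av{\chi,Q\chi}\\
&=\re\av{R\psi,a(1+Q)\chi}-\av{Q\chi,aQ\chi}-\av a\av{\chi,Q\chi}\\
&\le(1+z)\|a\|\,\|R\psi\|\,\|\chi\|+2\|a\|\av{\psi,Q\psi}.
\end{align*}
The last step uses $Q^2\le Q$. We also have $R^2\le R$ and $\|\chi\|^2=\av{\psi,(1-R+Q)\psi}$. Hence
\begin{equation}\label{E0}
2\re\av{R\psi,\tilde a\psi}\le c\av{\psi,R\psi}+b\av{\psi,(1-R)\psi}+(b+4\|a\|)\av{\psi,Q\psi}.
\end{equation}

Integrate \eqref{E1} over $\mathcal E_1$ and add $\PP(\mathcal E_0)$ times \eqref{E0}. This bounds $\tilde a\Omega+\Omega\tilde a$ on $\mathcal H_F$ by a linear combination of the $P_E$ with $E=F\cup G$ and $G\subseteq X$. The coefficient of $P_E$ is
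\begin{multline*}
c\,\omega(E)+b\,[\omega(F)-\omega(E)]+b\,\mathbf 1_{G\ne\emptyset}\,\PP(\mathcal E_0,\,E\subseteq W)\\
+4\|a\|\bigl[\PP(\mathcal E_1,\,E\subseteq W)+\mathbf 1_{G\ne\emptyset}\,\PP(\mathcal E_0,\,E\subseteq W)\bigr].
\end{multline*}
By Lemma~\ref{lem:cover}(c), the third term is at most $b\,\PP(S(E)\cap X\ne\emptyset,\,E\subseteq W)$. The last bracket equals $\PP(U(E)\cap X\ne\emptyset,\,E\subseteq W)$. Indeed, for $G=\emptyset$ this is the definition of $\mathcal E_1$, and for $G\ne\emptyset$ both expressions equal $\omega(E)$.

Now fix $E$ and sum over $X$, with $F=E\setminus X$. The rates of the supports meeting $S(E)$ add up to at most $|S(E)|$. The norms of the terms meeting $U(E)$ add up to at most $g|U(E)|$. The total coefficient of $P_E$ is therefore at most
\[
\frac{v(1+z)^2}\alpha\omega(E)+\alpha\sum_Xp_X[\omega(E\setminus X)-\omega(E)]+\alpha\,\EE[|S(E)|;\,E\subseteq W]+4g\,u(E).
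\]
By Lemma~\ref{lem:cover}(a) and (b), the two middle terms add up to at most $\alpha\,\partial_z\omega(E)$.
\end{proof}

We will let the parameters of $\Omega$ depend on an imaginary time $s$ and integrate as follows.

\begin{lemma}\label{lem:integrate}
Let $\Omega(s)$ be Hermitian, continuous on $[0,\tau/2]$ and differentiable in the interior, with $\Omega(0)=\ket{\mathbf 0}\bra{\mathbf 0}$ and $\Omega(\tau/2)\le1$. Suppose that $\tilde A\Omega+\Omega\tilde A\le c(s)\Omega+\Omega'$ in the interior, where $c$ is continuous on $[0,\tau/2]$. Then
\[
\log\bra{\mathbf 0}e^{\tau\tilde A}\ket{\mathbf 0}\le\int_0^{\tau/2}c(s)\,ds.
\]
\end{lemma}

\begin{proof}
Put $C(s)=\int_0^sc$. The operator $e^{C(s)}e^{-s\tilde A}\Omega(s)e^{-s\tilde A}$ has a positive semidefinite derivative. Comparing the endpoints gives
\[
e^{\tau\tilde A/2}\ket{\mathbf 0}\bra{\mathbf 0}e^{\tau\tilde A/2}\le e^{C(\tau/2)}\Omega(\tau/2)\le e^{C(\tau/2)}.
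\]
The norm of the left side is $\bra{\mathbf 0}e^{\tau\tilde A}\ket{\mathbf 0}$.
\end{proof}

Our operator $\Omega$ satisfies $0\le\Omega\le1$ and extends continuously to $z=0$ and $z=1$. At $z=0$ the set $W$ is empty, so $\Omega=\ket{\mathbf 0}\bra{\mathbf 0}$.

\subsection{Proof of Theorem~\ref{thm:bennett}}

Take $p_X=\|a_X\|/g$. These are the weights that one uses in Finner's inequality in the classical case, and they give $v=g\bar A$. By Lemma~\ref{lem:cover}(b) and Lemma~\ref{lem:key},
\[
\tilde A\Omega+\Omega\tilde A\le\frac{g\bar A(1+z)^2}\alpha\,\Omega+(\alpha+2\lambda z)\,\partial_z\Omega.
\]
For $0\le s\le\tau/2$, put $f_1=e^{\lambda s}-1$, $f_2=e^{\lambda(\tau-s)}-1$ and $z=f_1/f_2$. Then $z$ increases from $0$ to $1$. We choose
\[
\alpha=z'-2\lambda z=\frac{\lambda(f_1+f_2)}{f_2^2}>0,\qquad\text{so that}\qquad\frac{(1+z)^2}\alpha=\frac{f_1+f_2}\lambda.
\]
Lemma~\ref{lem:integrate} now yields
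\[
M(A,\rp,\tau)-\tau\av A\le\frac{g\bar A}\lambda\int_0^{\tau/2}(f_1+f_2)\,ds=\frac{g\bar A}\lambda\int_0^\tau(e^{\lambda s}-1)\,ds,
\]
which is \eqref{bennett-mgf}. For \eqref{bennett-tail}, take $\tau=\lambda^{-1}\log(1+\lambda x/(g\bar A))$ in \eqref{markov} and use the standard inequality $h(u)\ge u^2/(2+2u/3)$. \qed

\subsection{Proof of Theorem~\ref{thm:twoscale}}

We use the rates of Lemma~\ref{lem:cover}(d) with $q(s)=\epsilon e^{-\lambda(\tau-2s)}$. Then $q'=4gkq$ and $\epsilon e^{-\lambda\tau}\le q\le\epsilon$ on $[0,\tau/2]$. By \eqref{size},
\[
v=g\sum_{|X|\le\ell}\|a_X\|+\frac gq\sum_{|X|>\ell}\|a_X\|\le v_0:=g^2N\max\Bigl\{1,\frac{e^{\lambda\tau}}{\epsilon\ell}\Bigr\}.
\]
Define $y(s)$ by $y/(1+y)=(1-\epsilon)s/\tau$, and put
\[
\varphi(s)=2g\ell(\tau-2s)+(\epsilon-q)\log(1/\epsilon),\qquad z=e^{-\varphi}y,\qquad\alpha=e^{-\varphi}y'.
\]
We have $0\le\varphi\le2g\ell\tau+\epsilon\log(1/\epsilon)$ and $z(0)=0$. Moreover $z\le y\le1-\epsilon$, so $\theta\le\log(1/\epsilon)$. Lemma~\ref{lem:cover}(d) and $\partial_z\Omega\ge0$ give
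\[
\alpha\,\partial_z\Omega+4g\,\mathcal U\le\bigl[\alpha+\bigl(4g\ell+q'\log(1/\epsilon)\bigr)z\bigr]\partial_z\Omega+q'\partial_q\Omega=z'\partial_z\Omega+q'\partial_q\Omega=\Omega'.
\]
The remaining coefficient in Lemma~\ref{lem:key} satisfies
\[
\frac{v(1+z)^2}\alpha\le v_0e^\varphi\frac{(1+y)^2}{y'}\le v_0\,\epsilon^{-\epsilon}e^{2g\ell\tau}\frac\tau{1-\epsilon}.
\]
Lemma~\ref{lem:integrate}, with $c$ equal to this constant, proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:optimal}}

We set $g=1$. Two kinds of examples are needed, both in the state $\ket{0\cdots0}$ of qubits.

The first is $\sum_i\sigma_i^x$, whose outcome is a sum of independent fair signs. By \eqref{binomial}, a deviation of $\delta$ per spin has exponent $\delta^2/2+O(\delta^4)$ per spin. The second example has rare jumps of size nearly $2k$.

\begin{lemma}\label{lem:block}
Let $1\le r\le k$ be an integer, let $0<y\le\delta_0k$, and suppose that $\kappa=ky/r$ is sufficiently large in terms of $\delta_0$. There is a $k$-local $1$-extensive observable $B$ on $rk$ qubits, with $\bar B=k$ if $r=k$, such that independent outcomes $\zeta_1,\zeta_2,\dots$ of $B-\av B$ satisfy
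\[
\limsup_{m\to\infty}-\frac1m\log\PP(\zeta_1+\dots+\zeta_m\ge my)\le(1+o(1))\frac y{2k}\log\kappa.
\]
Here $o(1)\to0$ as $\kappa\to\infty$, uniformly in $k$, $r$ and $y$.
\end{lemma}

\begin{proof}
For large $\kappa$ we have $k\ge2$ and $\epsilon:=1/\log\kappa\le1/3$. Arrange the qubits in $r$ rows and $k$ columns, and let
\[
B=\epsilon\sum_{\text{rows }X}\ \prod_{i\in X}\sigma_i^x+(1-\epsilon)\sum_{\text{columns }X}\bigl(1-2\ket{0\cdots0}\bra{0\cdots0}_X\bigr).
\]
The locality, the extensiveness and the value of $\bar B$ are as stated. The configurations that are constant along each row span an invariant subspace. Flipping any row affects every column, so on this subspace
\[
B-\av B=\epsilon\sum_{\text{rows }X}\ \prod_{i\in X}\sigma_i^x+2(1-\epsilon)k\bigl(1-\ket{\mathbf 0}\bra{\mathbf 0}\bigr).
\]
The outcome $\zeta$ has mean $0$ and variance $\epsilon^2r$. Let $e_0$ be the lowest eigenvalue on the subspace. By Weyl's inequality, all the others are at least $e_1:=(2-3\epsilon)k\ge k$.

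From $\EE(\zeta-e_0)(\zeta-e_1)\ge0$ we obtain $e_0\ge-\epsilon^2r/e_1\ge-r/k$. The spectrum has diameter at most $2\bar B\le2k$, so
\[
\epsilon^2r\le\EE(\zeta-e_0)^2\le4k^2\,\PP(\zeta\ge e_1).
\]
The sum of $m$ outcomes is at least $my$ whenever at least $fm$ of them are $\ge e_1$, where
\[
f=\frac{y+r/k}{e_1}=(1+o(1))\frac y{2k}.
\]
Put $p=\epsilon^2r/(4k^2)$. Then $f/p=(2+o(1))\kappa\log^2\kappa$, and $p\le f<1$ for large $\kappa$ because $\delta_0<2$. The claim follows from \eqref{binomial}.
\end{proof}

\paragraph{Part (a).}
The inequality is \eqref{bennett-tail}. As $k\delta\to0$ we have $h(2k\delta)/(4k^2)\sim\delta^2/2$, which the fair signs attain. As $k\delta\to\infty$ we have $h(2k\delta)/(4k^2)\sim\frac\delta{2k}\log(k\delta)$. This is attained by $m\to\infty$ disjoint copies of the observable in Lemma~\ref{lem:block} with $r=k$ and $y=\delta k$, for which $\bar A=mk$.

\paragraph{Part (b), lower bound on $I_k$.}
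Put $L=\log k$. All $o(1)$ terms below are uniform in $\delta$, $N$, $A$ and the state. Theorem~\ref{thm:twoscale} with $\epsilon=1/L$ and $\ell=k/L^2$, together with \eqref{markov}, gives
\begin{equation}\label{legendre}
I_k(\delta)\ge\tau\delta-(1+o(1))\frac{\tau^2}2\max\Bigl\{1,\frac{L^3e^{2k\tau}}k\Bigr\}\qquad(0\le\tau\le2\delta_k).
\end{equation}
For $\delta\le\delta_k$, take $\tau=(1-3(\log L)/L)\delta$. The maximum equals $1$, and the right side is $(1-o(1))\delta^2/2$.

For $\delta>\delta_k$, put $t=\frac1{2k}\log(k\delta/\delta_k)$. For large $k$,
\[
\delta_k\le t\le2\delta_k,\qquad J_k(\delta)=t\delta-\delta_k^2/2\ge t\delta/2.
\]
Take $\tau=t-2(\log L)/k=(1-o(1))t$. The maximum in \eqref{legendre} becomes $\max\{1,\delta/(L\delta_k)\}$. If $\delta\le L\delta_k$, then $\tau\le\delta_k$ and the subtracted term is at most $(1+o(1))\delta_k^2/2$. If $\delta>L\delta_k$, it is at most $(1+o(1))t\delta/L$. In both cases $I_k(\delta)\ge(1-o(1))J_k(\delta)$.

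\paragraph{Part (b), upper bound on $I_k$.}
For $\delta\le\delta_k$, use the fair signs.

For $\delta>L\delta_k$, use disjoint copies of the observable in Lemma~\ref{lem:block} with $r=1$ and $y=\delta k$. This gives
\[
I_k(\delta)\le(1+o(1))\frac\delta{2k}\log(k^2\delta)=(1+o(1))\,t\delta=(1+o(1))J_k(\delta),
\]
since $\log(k^2\delta)=2kt+\log(L/2)$ and $\delta_k^2\le t\delta/L$.

For $\delta_k<\delta\le L\delta_k$ we combine the two examples. Let $\nu=1/\lceil L\rceil$. Put fair signs on $(1-\nu)N$ spins and require them to deviate by $\delta_k$ per spin. On the remaining spins, put $\nu N/k$ copies of the observable in Lemma~\ref{lem:block} with
\[
r=1,\qquad y=k(\delta-\delta_k+\nu\delta_k)/\nu.
\]
The two deviations add up to $\delta N$. For large $k$ we have $L/2\le y\le L^3$, so the lemma applies and $\log\kappa=(1+o(1))L$. The two parts are independent. Letting $N\to\infty$ along multiples of $k/\nu$, we obtain
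\[
I_k(\delta)\le(1+o(1))\Bigl[\frac{\delta_k^2}2+(\delta-\delta_k+\nu\delta_k)\delta_k\Bigr]=(1+o(1))\Bigl(\delta\delta_k-\frac{\delta_k^2}2\Bigr).
\]
This is at most $(1+o(1))J_k(\delta)$ because $t\ge\delta_k$. \qed

\section{Summary and future work}\label{sec:summary}

For small $\tau$, averaging few-body operators costs only a cubic error in $M$, independently of the state and of the number of operators. In product states, few-body observables obey Bennett's inequality with the classical variance parameter, and the locality enters only through the jump size. For large $k$, the worst-case tail changes from Gaussian to nearly exponential at $x=gN(\log k)/(2k)$.

The inequalities of Theorems~\ref{thm:bennett} and~\ref{thm:twoscale} hold for all $k$ and $N$, but their optimality is established only asymptotically. We have not determined $I_k$ for a fixed $k\ge2$, nor the exact value of $\bar I_k(\delta)$ when $k\delta$ is of order one. Our concentration bounds also rest on a product structure, possibly after a shallow circuit. It would be interesting to find an analogue of the random-cover weight for gapped ground states, whose concentration is the other open question raised in \cite{Kuwahara}.

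\end{document}
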